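# Global exponential stability of second-order primal-dual dynamics based on the proximal augmented Lagrangian: A Lyapunov function and a sharp worst-case condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generalized Newton dynamics on the proximal augmented Lagrangian for minimizing $f(x)+g(Tx)$. The function $f$ is twice continuously differentiable and strongly convex with a Lipschitz gradient, $g$ is proper, closed, and convex, and $T$ has full row rank. Ding and Jovanović raised the problem of certifying these dynamics with a quadratic Lyapunov function. We show that none need exist once the condition number of $f$ exceeds $3+2\sqrt2$, and we build a replacement from two proximal augmented Lagrangians. Let $m_d$ and $L_d$ be the curvature bounds of the smooth part of the dual problem and let $\mu$ be the penalty parameter. The dynamics are globally exponentially stable, uniformly over the problem class, if and only if
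$$\sqrt{L_d}-\sqrt{m_d}<\sqrt{\mu}+\sqrt{m_dL_d/\mu}.$$
Under this condition, backtracking on our Lyapunov function converges linearly from every initial point, even if the Jacobian of the proximal operator is replaced by arbitrary symmetric matrices between $0$ and $I$. With exact generalized Jacobians and a semismooth proximal operator, convergence is superlinear. When the condition fails, every constant step size diverges on some smooth problem in four variables.

## I. Introduction

Lyapunov functions have guided the study of primal-dual dynamics since the work of Arrow, Hurwicz, and Uzawa [1]. The proximal augmented Lagrangian [2] extends these dynamics to nonsmooth composite problems while keeping the vector field continuous. For strongly convex problems with a full row rank constraint matrix, exponential stability of the gradient flow has been obtained through integral quadratic constraints [2], quadratic Lyapunov functions [3], [4], and contraction [5]. Multi-block problems are treated in [6]. A quadratic certificate also shows that small Euler steps converge linearly [3].

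Much less is known about the second-order method of Dhingra, Khong, and Jovanović [7], whose vector field is discontinuous. Their continuous-time analysis differentiates the nonsmooth function $\|\nabla\mathcal L_\mu\|^2$, which requires a chain rule for the proximal operator and yields no step size. Their discrete algorithm uses a different merit function and, to our knowledge, has no global rate. Ding and Jovanović [4] close their paper with the problem of finding a quadratic Lyapunov function for this method.

The closest smooth certificates are the forward-backward and Douglas–Rachford envelopes used in Newton-type splitting methods [8]–[10]. In our notation, those methods enforce $\nabla f(x)+T^Ty=0$ at each iterate and take $\mu$ outside $[m_d,L_d]$.

We answer the question of [4] in the negative and construct a continuously differentiable Lyapunov function that works for every convex $g$. It applies on an explicit range of $\mu$, and counterexamples show that no certificate with uniform constants covers a larger range. It also gives global linear rates for the damped iteration. The function combines two known ideas: a difference of two envelopes, as in the D-gap function [11], and a penalty on the stationarity residual, as in exact augmented Lagrangians [12]. Giving the two envelopes particular unequal weights produces the sharp condition.

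Section II describes the method. Section III develops the Lyapunov function, the matching counterexamples, and the consequences for discretization. Section IV works through an example, and Section V concludes.

## II. Problem formulation and background

Consider
$$\underset{x,\,z}{\text{minimize}}\quad f(x)+g(z)\qquad\text{subject to}\quad Tx-z=0,\tag{1}$$
with $x\in\mathbb R^n$ and $z\in\mathbb R^m$.

**Assumption 1.** The function $f$ is twice continuously differentiable with $m_fI\preceq\nabla^2f\preceq L_fI$ and $m_f>0$. The function $g$ is proper, closed, and convex.

**Assumption 2.** The matrix $T$ satisfies $\sigma_-^2I\preceq TT^T\preceq\sigma_+^2I$ with $\sigma_->0$.

The *class* consists of all such problems, in all dimensions, with given $(m_f,L_f,\sigma_-,\sigma_+)$. A *class constant* is a positive number that depends only on these four numbers and on $\mu$. The letter $C$ denotes class constants that may change from line to line. The Hessian of $y\mapsto f^*(-T^Ty)$ has its eigenvalues between
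$$m_d:=\sigma_-^2/L_f\qquad\text{and}\qquad L_d:=\sigma_+^2/m_f .$$

### A. Proximal augmented Lagrangian

For $\eta>0$, let $M_{\eta g}(v):=\min_z\{g(z)+\|z-v\|^2/(2\eta)\}$, with minimizer $\mathbf{prox}_{\eta g}(v)$. With $w=(x,y)$, the proximal augmented Lagrangian [2] is
$$\mathcal L_\eta(w):=f(x)+M_{\eta g}(Tx+\eta y)-\tfrac\eta2\|y\|^2 .$$
Define the residuals
$$a:=\nabla f(x)+T^Ty,\qquad r_\eta:=Tx-\mathbf{prox}_{\eta g}(Tx+\eta y).$$
Then
$$\nabla\mathcal L_\eta=(a+T^Tr_\eta/\eta,\ r_\eta),\qquad y+r_\eta/\eta\in\partial g(Tx-r_\eta).\tag{2}$$

We write $r:=r_\mu$ and $R(w):=(a,r)$. The zeros of $R$ are the KKT pairs of (1). At a KKT pair, every $\nabla\mathcal L_\eta$ vanishes and every $\mathcal L_\eta$ equals the optimal value $\mathcal L^\star$.

### B. Second-order primal-dual dynamics

Let $v:=Tx+\mu y$. The Clarke Jacobian $\partial\,\mathbf{prox}_{\mu g}(v)$ is a nonempty compact set of symmetric matrices $0\preceq P\preceq I$, and it is upper semicontinuous in $v$. By (2), $\nabla\mathcal L_\mu$ is a fixed invertible linear transformation of $R$. The generalized Newton equation for $\nabla\mathcal L_\mu=0$ is therefore
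$$J(H,P)\,d=-R(w),\qquad J(H,P):=\begin{bmatrix}H&T^T\\(I-P)T&-\mu P\end{bmatrix},\tag{3}$$
where $H=\nabla^2f(x)$.

Let $\mathcal D(w)$ be the set of solutions of (3) as $P$ ranges over $\partial\,\mathbf{prox}_{\mu g}(v)$. The dynamics of [7] and their damped discretization are
$$\dot w\in\mathcal D(w),\tag{4}$$
$$w_{k+1}=w_k+\alpha_kd_k,\qquad d_k\in\mathcal D(w_k).\tag{5}$$
Solutions of (4) are locally absolutely continuous, and stability refers to all of them.

We also use the larger set $\mathcal N(w)\supseteq\mathcal D(w)$ obtained by allowing *every* symmetric $P$ with $0\preceq P\preceq I$. This set covers outdated and approximate Jacobians.

We call the proximal operator *semismooth* at $v$ if, as $v'\to v$,
$$\sup_{P\in\partial\,\mathbf{prox}_{\mu g}(v')}\|\mathbf{prox}_{\mu g}(v')-\mathbf{prox}_{\mu g}(v)-P(v'-v)\|=o(\|v'-v\|).\tag{6}$$
This property is assumed only where stated.

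## III. Global exponential stability via two proximal augmented Lagrangians

### A. A system-theoretic viewpoint of second-order dynamics

We regard $P$ as an uncertain gain and describe it by a quadratic constraint. Suppose that $J(H,P)d=-(a,r)$ with $d=(d_x,d_y)$, and set
$$X:=Td_x,\qquad Y:=-d_y,\qquad S:=TH^{-1}T^T.$$
The first block row gives
$$d_x=H^{-1}(T^TY-a),\qquad X=SY-TH^{-1}a,\qquad m_dI\preceq S\preceq L_dI.\tag{7}$$
The second gives $r+X=P(X-\mu Y)$ and $r+\mu Y=-(I-P)(X-\mu Y)$. Since $P(I-P)\succeq0$, these two vectors have a nonpositive inner product:
$$\|r\|^2+\langle r,X+\mu Y\rangle+\mu\langle X,Y\rangle\le0.\tag{8}$$

A second constraint relates two penalty parameters $\eta\ne\mu$. By (2) and monotonicity of $\partial g$, we have $\langle r_\eta-r,\ r_\eta-(\eta/\mu)r\rangle\le0$. Equivalently,
$$2\mu\,r_\eta=(\mu+\eta)\,r+(\mu-\eta)\,b\quad\text{for some } b \text{ with }\|b\|\le\|r\|.\tag{9}$$

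**Lemma 1.** *Let Assumptions 1 and 2 hold. Then $\|J(H,P)\|\le C$ and $\|J(H,P)^{-1}\|\le C$ whenever $m_fI\preceq H\preceq L_fI$ and $0\preceq P\preceq I$. The map $R$ is a bi-Lipschitz bijection of $\mathbb R^{n+m}$. If $w^\star$ is its zero and $\tilde w:=w-w^\star$, then $\|\tilde w\|$, $\|R(w)\|$, and $\|d\|$ are comparable up to class constants for all $d\in\mathcal N(w)$.*

*Proof.* The bound on $J$ is immediate. For arbitrary $d$, put $(a,r):=-Jd$. Relations (7) and (8) give
$$\mu m_d\|Y\|^2\le C(\|a\|+\|r\|)(\|Y\|+\|a\|).$$
Together with (7), this yields $\|d\|\le C\|Jd\|$.

If $\langle\Delta z,\Delta v\rangle\ge\|\Delta z\|^2$, then $\Delta z=P\Delta v$ for the matrix
$$P=\Delta z\Delta z^T/\langle\Delta z,\Delta v\rangle,\tag{10}$$
which satisfies $0\preceq P\preceq I$. We take $P=0$ if $\Delta z=0$. By firm nonexpansiveness, this applies to increments of the proximal operator. Hence $R(w)-R(w')=J(\bar H,\bar P)(w-w')$, where $\bar H$ is an averaged Hessian and $0\preceq\bar P\preceq I$. Thus $R$ is bi-Lipschitz. Its range is closed and, by invariance of domain, open. ∎

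Quadratic functions can certify (4) over the class only when it is very well conditioned.

**Proposition 2.** *If $\max\{L_f/m_f,\ L_d/\mu,\ \mu/m_d\}>3+2\sqrt2$, the class contains a problem with $C^\infty$ functions $f$ and $g$ for which no positive definite quadratic form in $\tilde w$ is nonincreasing along all solutions of (4).*

*If $\max\{L_d/\mu,\ \mu/m_d\}<3+2\sqrt2$, every problem in the class with quadratic $f$ has a quadratic Lyapunov function that certifies global exponential stability.*

*Proof.* See Appendix B. ∎

### B. Lyapunov-based analysis for global exponential stability

For $\eta\ne\mu$ and $K>0$, our candidate is
$$V:=V_0+K\|a\|^2,\qquad V_0:=\frac{4\mu\eta\,(\mathcal L_\eta-\mathcal L^\star)-(\mu+\eta)^2(\mathcal L_\mu-\mathcal L^\star)}{\mu^2-\eta^2}.\tag{11}$$
It is continuously differentiable. Differences of its values can be computed without knowing $w^\star$ or $\mathcal L^\star$.

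The stability condition is
$$\boxed{\ \sqrt{L_d}-\sqrt{m_d}\;<\;\sqrt\mu+\sqrt{m_dL_d/\mu}\ }\tag{12}$$
and, under it, we fix $\eta\neq\mu$ such that
$$\delta:=\min_{s\in\{m_d,\,L_d\}}\Big(s-\frac{\mu(s-\eta)^2}{(\mu+\eta)^2}\Big)>0.\tag{13}$$
Such an $\eta$ exists. For $\eta=\sqrt{m_dL_d}$, both values of $s$ give $(s-\eta)^2/s=(\sqrt{L_d}-\sqrt{m_d})^2$, so (13) is equivalent to (12). If this value of $\eta$ equals $\mu$, we perturb it slightly.

**Theorem 3.** *Let Assumptions 1 and 2 and condition (12) hold. There are class constants $K,c_1,c_2,\rho$ such that*
$$c_1\|\tilde w\|^2\le V(w)\le c_2\|\tilde w\|^2,\qquad\langle\nabla V(w),d\rangle\le-2\rho V(w)$$
*for all $w$ and all $d\in\mathcal N(w)$. Consequently, every solution of $\dot w\in\mathcal N(w)$, and in particular of (4), satisfies*
$$\|\tilde w(t)\|\le\sqrt{c_2/c_1}\;\mathrm e^{-\rho t}\,\|\tilde w(0)\|.$$

*Proof.* Let $Z:=X-\eta Y$. By (2),
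$$\langle\nabla V_0,d\rangle=-\frac{\mu-\eta}{\mu+\eta}\langle a,d_x\rangle+\frac{4\mu\langle r_\eta,Z\rangle-(\mu+\eta)^2\langle r,X/\mu-Y\rangle}{\mu^2-\eta^2}.$$
Substitute (9) and use the identity
$$2Z-(\mu+\eta)(X/\mu-Y)=(\mu-\eta)(X/\mu+Y).$$
The last fraction becomes
$$\langle r,X/\mu+Y\rangle+\frac{2\langle b,Z\rangle}{\mu+\eta}.$$
By (8), the first term is at most $-\langle X,Y\rangle-\|r\|^2/\mu$. Since $\|b\|\le\|r\|$, the second is at most $\|r\|^2/\mu+\mu\|Z\|^2/(\mu+\eta)^2$. Therefore
$$\langle\nabla V_0,d\rangle\le\|a\|\|d_x\|-\langle X,Y\rangle+\frac{\mu\|X-\eta Y\|^2}{(\mu+\eta)^2}.\tag{14}$$

The expression in (13) is concave in $s$, so it is at least $\delta$ on the spectrum of $S$. Inserting (7) into (14) gives
$$\langle\nabla V_0,d\rangle\le-\delta\|Y\|^2+C\|a\|(\|Y\|+\|a\|)\le-\tfrac\delta2\|Y\|^2+C_0\|a\|^2$$
for a class constant $C_0$. Take $K:=C_0+\delta/2$. By (7), $\|d\|^2\le C(\|Y\|^2+\|a\|^2)$. Hence there are class constants $c$ and $\varepsilon$ for which
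$$\langle\nabla V_0,d\rangle-K\|a\|^2+K\varepsilon^2\|d_x\|^2\le-c\|d\|^2.\tag{15}$$
The derivative of $a$ in the direction $d$ is $-a$, so (15) implies
$$\langle\nabla V,d\rangle\le-c\|d\|^2.\tag{16}$$

The gradient of $V_0$ is $C$-Lipschitz, and $V_0$, $\nabla V_0$, and $a$ vanish at $w^\star$. Thus $V\le c_2\|\tilde w\|^2$. With (16) and Lemma 1, this gives the decay inequality.

It remains to bound $V$ from below. Given $w_0$, consider the Lipschitz curve
$$w(t):=R^{-1}(\mathrm e^{-t}R(w_0)),$$
which converges to $w^\star$. Put $z(t):=\mathbf{prox}_{\mu g}(v(t))$. For almost every $t$ we have $\langle\dot z,\dot v\rangle\ge\|\dot z\|^2$, so $\dot z=P\dot v$ with $P$ as in (10). Differentiating $R(w(t))$ then shows that $\dot w\in\mathcal N(w)$. By (16) and Lemma 1,
$$V(w_0)\ge c\int_0^\infty\|\dot w\|^2\,\mathrm dt\ge\frac1C\int_0^\infty\mathrm e^{-2t}\|R(w_0)\|^2\,\mathrm dt\ge c_1\|\tilde w_0\|^2.\qquad∎$$

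The next theorem shows that (12) cannot be relaxed over the class.

**Theorem 4.** *Suppose that (12) fails. There are a quadratic $f$ on $\mathbb R^4$ and a diagonal $T$, satisfying Assumptions 1 and 2, with the following properties.*

*(a) For every $\alpha>0$, there is a convex $C^\infty$ function $g$ for which (5) with $\alpha_k\equiv\alpha$ diverges geometrically from some initial point.*

*(b) If the reverse of (12) is strict, there is a convex $g$ for which (4) has an exponentially growing solution. For this single $g$ and any positive step sizes, (5) has a run along which $\|\tilde w_k\|$ increases.*

*(c) If the two sides of (12) are equal, then for every $\rho>0$ there is a convex $g$ for which some solution of (4) is not $O(\mathrm e^{-\rho t})$.*

*Proof.* See Appendix C. ∎

To interpret the condition, square it and rearrange:
$$(L_d-\mu)(\mu-m_d)<4\mu\sqrt{m_dL_d}.\tag{17}$$
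Let $\kappa_d:=L_d/m_d$. Every $\mu$ is admissible if and only if $\kappa_d<17+12\sqrt2\approx33.97$. Otherwise, a closed interval is excluded. That interval contains $\mu=\sqrt{m_dL_d}$, the standard tuning of ADMM [13].

As $\kappa_d\to\infty$, the endpoints of the excluded interval are $m_d(1+4\kappa_d^{-1/2}+O(\kappa_d^{-1}))$ and $L_d(1-4\kappa_d^{-1/2}+O(\kappa_d^{-1}))$. The restriction $\mu\notin[m_d,L_d]$ familiar from envelope methods is thus asymptotically necessary for uniform stability of (4).

### C. Global convergence of the damped iteration

Given $d_k$, let $\alpha_k$ be the first number $\alpha\in\{1,\frac12,\frac14,\dots\}$ such that
$$V(w_k+\alpha d_k)\le V(w_k)-\beta\alpha\|d_k\|^2.\tag{18}$$

**Theorem 5.** *Let Assumptions 1 and 2 and condition (12) hold. There are class constants $\beta,\alpha_0,c_0$ such that the following hold for arbitrary choices $d_k\in\mathcal N(w_k)$.*

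*(a) Rule (18) is well defined, and $w_k\to w^\star$ at an R-linear rate from every initial point. The rate depends only on class constants, $\|\tilde w_0\|$, and the modulus of continuity of $\nabla^2f$ on the ball of radius $C\|\tilde w_0\|$ about $x^\star$.*

*(b) If $f$ is quadratic, the rate and the prefactor are class constants. Moreover, every constant step $\alpha\le\alpha_0$ gives*
$$\|\tilde w_k\|\le C(1-c_0\alpha)^k\|\tilde w_0\|.$$

*(c) If $\mu<m_f\sigma_-^2/(5L_f^2)$, the conclusions of (b) hold for every $f$ in Assumption 1, with $V$ replaced by $\mathcal L_\mu-\mathcal L^\star+(3\mu/\sigma_-^2)\|a\|^2$.*

*(d) If $d_k\in\mathcal D(w_k)$ and the proximal operator is semismooth at $Tx^\star+\mu y^\star$, then (18), with either function $V$, eventually accepts unit steps and convergence is superlinear.*

*Proof.* See Appendix D. ∎

Theorems 4(a) and 5(b) give a discrete counterpart of the stability criterion. One constant step size works for all problems in the class with quadratic $f$ if and only if (12) holds.

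For semismooth proximal operators, damping still works when (12) fails, but the step size must depend on the problem.

**Proposition 6.** *Let Assumptions 1 and 2 hold, let $\mu>0$ be arbitrary, and let $\mathbf{prox}_{\mu g}$ be semismooth everywhere. Every solution of $\dot w\in\operatorname{conv}\mathcal D(w)$ satisfies $R(w(t))=\mathrm e^{-t}R(w(0))$. For each bounded set of initial points there is $\bar\alpha>0$, depending on that set and on the problem, such that (5) converges linearly for every constant step $\alpha\le\bar\alpha$.*

*Proof.* See Appendix E. ∎

## IV. An illustrative example

Let $T=I$, $m_f=1/9$, and $L_f=9$, so that $[m_d,L_d]=[1/9,9]$. By Proposition 2, for each $\mu$ some problem in this class has no quadratic Lyapunov function. Condition (12) excludes exactly
$$\mu\in\Big[\tfrac{23-8\sqrt7}{9},\ \tfrac{23+8\sqrt7}{9}\Big]\approx[0.204,\ 4.907].$$

The value $\mu=1/5$ is admissible although it lies inside $[m_d,L_d]$. With $\eta=1$, we obtain $\delta=1/729$ and
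$$V=\tfrac32(\mathcal L_{1/5}-\mathcal L^\star)-\tfrac56(\mathcal L_1-\mathcal L^\star)+K\|\nabla f(x)+y\|^2.$$

For $\mu=1$, the construction in Appendix C applies with $p=q=0.8$ and $\gamma=1.1$. It gives a solution of (4) whose norm grows as $\mathrm e^{t/10}$. For any positive step sizes, it also gives iterates with
$$\|\tilde w_{k+1}\|^2=(1+0.2\,\alpha_k+1.22\,\alpha_k^2)\,\|\tilde w_k\|^2.$$

## V. Concluding remarks

Under Assumptions 1 and 2, the second-order primal-dual dynamics need not have a quadratic Lyapunov function. A weighted difference of two proximal augmented Lagrangians, with a residual penalty, certifies them on exactly the range of $\mu$ where they are uniformly exponentially stable. The same function serves as a merit function for the discrete method.

Sharpness here is a worst-case statement over all convex $g$, and we have not optimized the rates. The exact range of $\mu$ for separable $g$ remains to be determined. So does the largest range on which one step size works globally for all nonquadratic $f$.

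## Appendix

### A. Tools for the counterexamples

Let $u:=Tx-\mu y$, and write $2\,\mathbf{prox}_{\mu g}-I=\nabla G$ and $U:=2P-I$. Then $2r=u-\nabla G(v)$. With $d_u:=Td_x-\mu d_y$ and $d_v:=Td_x+\mu d_y$, the second row of (3) reads
$$u+d_u=\nabla G(v)+Ud_v.\tag{19}$$

Every $G$ with a 1-Lipschitz gradient arises in this way. Indeed, $E:=\|\cdot\|^2/4+G/2$ is convex with a 1-Lipschitz gradient. By Moreau's theorem [14], $\mu g:=E^*-\|\cdot\|^2/2$ is proper, closed, and convex, and $\mathbf{prox}_{\mu g}=\nabla E$. If $G\in C^\infty$ and $\sup\|\nabla^2G\|<1$, then $g\in C^\infty$ by the inverse function theorem.

If $f(x)=\frac12x^THx$, then $u$ is a linear coordinate on the subspace $a=0$. On that subspace,
$$v=\Phi u,\qquad\Phi:=(S-\mu I)(S+\mu I)^{-1}.$$
If also $\nabla G(0)=0$, then $w^\star=0$.

**Lemma 7.** *Let $A,B$ be symmetric and let $\epsilon,\ell>0$. There is a $C^\infty$ function $\varphi$ that vanishes for $\|\xi\|\ge\ell$ and equals $\frac12\xi^T(B-A)\xi$ near zero, such that $A+\nabla^2\varphi$ always lies within $\epsilon$ of the segment from $A$ to $B$.*

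*Proof.* We use the standard logarithmic cutoff. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,-1]$ and to zero on $[0,\infty)$. Set
$$\varphi(\xi):=\tfrac12\,\chi\big(\epsilon'\log(\|\xi\|/\ell)\big)\,\xi^T(B-A)\xi .$$
Then $\nabla^2\varphi=\chi\cdot(B-A)+O(\epsilon')$ uniformly in $\xi$. Take $\epsilon'$ small. ∎

If a function has Hessian $A$ on a ball, adding a translate of $\varphi$ *resets* its Hessian to $B$ near the center. The gradient at the center does not change.

### B. Proof of Proposition 2

Let $0<k_1<k_2$ with $k_2/k_1>3+2\sqrt2$. Choose $k_1<k_1'<k_2'<k_2$ whose ratio $k_2'/k_1'$ also exceeds this number. The matrix $\operatorname{diag}(k_1',k_2')$ turns the vector $(\sqrt{k_2'},\sqrt{k_1'})$ through the angle
$$\vartheta=\arcsin\frac{k_2'-k_1'}{k_2'+k_1'}\in(\pi/4,\pi/2).$$
Let $\mathbf e_1,\mathbf e_2$ be the standard basis of $\mathbb R^2$. By rotating and reflecting, we obtain symmetric matrices $A_i,B_i$ with eigenvalues $k_1',k_2'$ such that $A_i$ turns $\mathbf e_i$ through $\vartheta$ and $B_i^{-1}$ turns $A_i\mathbf e_i$ through a further $\vartheta$.

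Start with $\frac12\xi^TA_2\xi$ and reset its Hessian to $A_1$ at zero. Then reset it to $B_1$ at a small multiple of $\mathbf e_1$ and to $B_2$ at a large multiple of $\mathbf e_2$. This gives a smooth $\psi$, minimized at zero, whose Hessian eigenvalues lie in a compact subinterval of $(k_1,k_2)$.

At the two chosen points, the Newton direction of $\psi$ is a positive multiple of $-\Theta\mathbf e_i$, where $\Theta$ is rotation through $2\vartheta$. For any $\Pi\succ0$,
$$\textstyle\sum_i\mathbf e_i^T\Pi\Theta\,\mathbf e_i=\cos(2\vartheta)\operatorname{tr}\Pi<0.$$
Hence $\xi^T\Pi\xi$ increases along the Newton flow of $\psi$ at one of these points.

We now embed this flow in (4) on an invariant plane.

- If $L_f/m_f>3+2\sqrt2$, take $(k_1,k_2)=(m_f,L_f)$, $f=\psi$, $g=0$, and $T=\sigma_+I$. On the plane $y=0$, (4) is the Newton flow of $\psi$.
- Otherwise, some $s\in\{m_d,L_d\}$ has $\max\{s/\mu,\mu/s\}>3+2\sqrt2$. Choose $H$ and $T$ as multiples of $I$ with $S=sI$, and put $\phi:=(s-\mu)/(s+\mu)$. By (19), on $a=0$ the dynamics are the Newton flow of $\|u\|^2/2-G(\phi u)/\phi$. Take $k_{1,2}=1\mp|\phi|$, whose ratio is $\max\{s/\mu,\mu/s\}$, and define $G$ so that this function is $\psi$. Then $\sup\|\nabla^2G\|<1$.

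For the second statement, the hypothesis gives $\|\Phi\|<1/\sqrt2$. Both $\tilde v-\Phi\tilde u$ and $d_v-\Phi d_u$ have norm at most $C\|a\|$. Also, (19) gives $\|\tilde u+d_u\|\le\|\tilde v\|+\|d_v\|$. Therefore
$$2\langle\tilde u,d_u\rangle\le2\|\tilde v\|^2+2\|d_v\|^2-\|\tilde u\|^2-\|d_u\|^2\le-c'\|\tilde u\|^2+C'\|a\|^2$$
for class constants $c',C'$. The quadratic form $\|\tilde u\|^2+C'\|a\|^2$ thus has derivative at most $-c'\|\tilde u\|^2-C'\|a\|^2$. It is positive definite because $(a,\tilde u/2)=J(H,I/2)\tilde w$. ∎

### C. Proof of Theorem 4

Since (17) fails, $m_d<\mu<L_d$. Define
$$p:=\frac{L_d-\mu}{L_d+\mu},\qquad q:=\frac{\mu-m_d}{\mu+m_d},\qquad\varrho:=\sqrt{p^2+q^2}.$$
Failure of (17) is equivalent to $p^2q^2\ge(1-p^2)(1-q^2)$, that is, to $\varrho\ge1$. The equality cases correspond.

Identify $\mathbb R^4$ with $\mathbb C^2$. Take $T=\operatorname{diag}(\sigma_+,\sigma_-)$ and $f(x)=\frac12(m_f|x_1|^2+L_f|x_2|^2)$, so that $\Phi=\operatorname{diag}(p,-q)$. Let $w_0$ be the point of the subspace $a=0$ with
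$$u_0=(\sqrt p,\sqrt q)/\sqrt{p+q},\qquad v_0=\Phi u_0 .$$
Then $\|u_0\|=1$, $\tau:=v_0^*u_0=p-q$, and $\|v_0\|^2=p^2-pq+q^2$. In particular, $2\|v_0\|^2-\tau^2=\varrho^2$.

*Step 1: a rotating Newton direction.* Set
$$h:=(1+\mathrm i)u_0-\mathrm i\tau v_0/\|v_0\|^2,\qquad b:=h/\|h\|^2,\qquad e:=(1+\mathrm i)u_0-b.$$
Since $v_0^*h=\tau$ is real, $h$ is orthogonal to $\mathrm iv_0$ in $\mathbb R^4$. It follows that
$$\|h\|^2=2-\tau^2/\|v_0\|^2=\varrho^2/\|v_0\|^2,\qquad\langle(1+\mathrm i)u_0,b\rangle=1.$$
Hence $\|e\|=\|b\|=\|v_0\|/\varrho$.

Choose $\gamma\in(0,\varrho)$ and put $\lambda:=\gamma-1+\mathrm i\gamma$, so that $1+\lambda=\gamma(1+\mathrm i)$. Because $v_0^*b$ is real, a scaled Householder reflection gives a Hermitian matrix $A$ with
$$Av_0=\gamma b,\qquad\|A\|=\gamma/\varrho<1.$$
On $\mathbb R^4$, $A$ is symmetric and commutes with complex scalars. A scaled real reflection gives a symmetric $U_1$ with
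$$U_1(\lambda v_0)=\gamma e,\qquad\|U_1\|=\frac{\gamma}{\varrho|\lambda|}<1.$$
The last inequality is strict because either $\varrho>1$, or $\gamma<1$ and $|\lambda|>\gamma$.

For $\zeta\in\mathbb C\setminus\{0\}$, let $U_\zeta:=\Theta_\zeta U_1\Theta_\zeta^T$, where $\Theta_\zeta$ is multiplication by $\zeta/|\zeta|$. Then
$$(1+\lambda)\zeta u_0=A(\zeta v_0)+U_\zeta(\lambda\zeta v_0).$$
Compare this with (19), and note that the first row of (3) holds whenever $w$ and $d$ lie in the subspace $a=0$. We conclude that
$$\nabla G(\zeta v_0)=A\zeta v_0\ \text{ and }\ U_\zeta\in\partial(\nabla G)(\zeta v_0)\quad\Longrightarrow\quad\lambda\zeta w_0\in\mathcal D(\zeta w_0).\tag{20}$$

In the next two steps we start from $\frac12\langle v,Av\rangle$. We apply Lemma 7 with one tolerance, small enough that all Hessian norms stay below a fixed number less than one.

*Step 2: part (a).* Since $|1+\mathrm i\alpha|>1$, we can choose $\gamma$ near one with $|1+\alpha\lambda|>1$. Put $\zeta_k:=(1+\alpha\lambda)^k$. The points $\zeta_kv_0$ are distinct and tend to infinity.

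Reset the Hessian to $U_{\zeta_k}$ at each of these points, using disjoint balls of radius at most one that avoid zero. The resulting $G$ is smooth, and so is $g$. By (20), the iterates starting from $w_0$ are $w_k=\zeta_kw_0$.

*Step 3: parts (b) and (c).* Let $\nu\in\mathbb R^4$ be a unit vector orthogonal to the plane $\mathbb Cv_0$, and let $(\zeta_j)$ be dense in $\mathbb C\setminus\{0\}$. Reset the Hessian to $U_{\zeta_j}$ at $\zeta_jv_0+2^{-j}\nu$, using a ball of radius $2^{-j-2}$. These balls are disjoint and avoid the plane.

The corrections and their gradients are uniformly summable, so the limit $G$ has a 1-Lipschitz gradient. This gradient equals $Av$ on the plane. Each pair $(\zeta v_0,U_\zeta)$ is a limit of centers and their Hessians, so (20) applies for all $\zeta\ne0$.

Therefore $\mathrm e^{\lambda t}w_0$ solves (4), and $w_k=\prod_{j<k}(1+\alpha_j\lambda)\,w_0$ is a run of (5). Since $\operatorname{Re}\lambda=\gamma-1$, part (b) follows by taking $\gamma\in(1,\varrho)$. Part (c) follows by taking $\gamma<1$ close to one. ∎

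### D. Proof of Theorem 5

Let $\alpha\in(0,1]$, and let $\bar H$ be the average of $\nabla^2f$ over the segment from $x$ to $x+\alpha d_x$. Then
$$a(w+\alpha d)=(1-\alpha)a+\alpha(\bar H-H)d_x.$$
If $\|\bar H-H\|\le\varepsilon$, convexity of the squared norm gives
$$\|a(w+\alpha d)\|^2\le(1-\alpha)\|a\|^2+\alpha\varepsilon^2\|d_x\|^2.$$
By (15) and Lipschitz continuity of $\nabla V_0$, we then have
$$V(w+\alpha d)-V(w)\le(-c\alpha+C\alpha^2)\|d\|^2\le-\tfrac c2\alpha\|d\|^2\tag{21}$$
for all $\alpha$ up to a class constant $\alpha_0\le1$. Theorem 3 and Lemma 1 give $c_3\|d\|^2\le V\le C\|d\|^2$. Set $\beta:=\min\{c,c_3\}/2$.

*(a)* The iterates remain in $\{V\le V(w_0)\}$, so all trial points lie within $C\|\tilde w_0\|$ of $w^\star$. Uniform continuity of $\nabla^2f$ on that ball gives $\alpha_1>0$ such that $\|\bar H-H\|\le\varepsilon$ for $\alpha\le\alpha_1$. By (21), $\alpha_k\ge\min\{\alpha_0,\alpha_1\}/2$. Rule (18) then gives $V(w_{k+1})\le(1-\beta\alpha_k/C)V(w_k)$.

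*(b)* Here $\bar H=H$, so (21) holds everywhere for $\alpha\le\alpha_0$.

*(c)* By (2), (8), and (7),
$$\begin{aligned}\langle\nabla\mathcal L_\mu,d\rangle&=\langle a,d_x\rangle+\langle r,X/\mu+Y\rangle-2\langle r,Y\rangle\\&\le\langle a,d_x\rangle-\langle X,Y\rangle+\mu\|Y\|^2\\&=-\langle Hd_x,d_x\rangle+\mu\|Y\|^2.\end{aligned}$$
Moreover, $\sigma_-^2\|Y\|^2\le\|a+Hd_x\|^2\le2\|a\|^2+2L_f^2\|d_x\|^2$. Take $V_0=\mathcal L_\mu-\mathcal L^\star$, $K=3\mu/\sigma_-^2$, and $\varepsilon=L_f$. The left side of (15) is then at most
$$-(m_f-5\mu L_f^2/\sigma_-^2)\|d_x\|^2-(\mu/\sigma_-^2)\|a\|^2.$$
Thus (15) holds, and the rest of the proof of Theorem 3 applies to this $V$. Since $\|\bar H-H\|\le L_f$ always holds, (21) is valid everywhere.

*(d)* This is the usual semismooth Newton estimate [15]. Continuity of $\nabla^2f$ and (6) give
$$J(H,P)(\tilde w+d)=J(H,P)\tilde w-R(w)=o(\|\tilde w\|).$$
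By Lemma 1, $\|\tilde w+d\|=o(\|\tilde w\|)$. Hence $V(w+d)=o(\|d\|^2)$, while $V(w)\ge2\beta\|d\|^2$. The unit step is therefore accepted near $w^\star$. ∎

### E. Proof of Proposition 6

Let $w(t)$ solve the convexified inclusion, and put $z(t):=\mathbf{prox}_{\mu g}(v(t))$. We first verify a chain rule of the kind studied in [16]: for almost every $t$,
$$\dot z(t)=P\dot v(t)\quad\text{for all }P\in\partial\,\mathbf{prox}_{\mu g}(v(t)).\tag{22}$$

Fix a rational $\epsilon>0$. Let $E_j$ be the set of times $t'$ for which the left side of (6), based at $v(t')$, is at most $\epsilon\|v'-v(t')\|$ whenever $\|v'-v(t')\|\le1/j$. These sets cover all times, and each has at most countably many isolated points.

Suppose that $t$ is a nonisolated point of $E_j$ at which $v$ and $z$ are differentiable. Take $v'=v(t)$ and let $t'\to t$ within $E_j$. This gives $\|\dot z-P\dot v\|\le\epsilon\|\dot v\|$ for all $P\in\partial\,\mathbf{prox}_{\mu g}(v(t))$. Letting $\epsilon\to0$ proves (22).

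At almost every time, write $\dot w=\sum_j\theta_jd_j$ as a convex combination, with $J(H,P_j)d_j=-R$. By (22), $\dot R=J(H,P_j)\dot w$ for every $j$. Hence
$$J(H,P_j)(d_j-\dot w)=-(R+\dot R)=:-(a',r').$$
The first block row does not depend on $j$, so averaging gives $a'=0$. Apply (7) and (8) to each $d_j-\dot w$, with associated vectors $X_j=SY_j$, and average again. The linear terms cancel, leaving
$$\textstyle\|r'\|^2+\mu\sum_j\theta_j\langle SY_j,Y_j\rangle\le0.$$
Thus $r'=0$ and $\dot R=-R$.

As in Appendix D, there is a ball $\mathcal B$ about $w^\star$ on which $\|\tilde w+d\|\le\|\tilde w\|/2$ for all $d\in\mathcal D(w)$. On $\mathcal B$, each step $\alpha\le1$ contracts the error by the factor $1-\alpha/2$. Choose $\bar t$ so that all solutions starting in the given bounded set lie in the concentric ball of half the radius at time $\bar t$.

Suppose that runs with arbitrarily small steps never enter $\mathcal B$. By the linear growth bound in Lemma 1, their polygonal interpolants are bounded and equi-Lipschitz on $[0,\bar t\,]$. A subsequence therefore converges uniformly. For an upper semicontinuous map with nonempty compact convex values, such a limit of Euler polygons solves the inclusion [17]. The limit thus lies in the smaller ball at time $\bar t$, which is a contradiction. ∎
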